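# Tight Bounds for Dimension Reduction That Preserves Only Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the dimension needed to embed $n$ points of a Euclidean space when only the distances from each point to its $m$ nearest neighbors must be kept, up to a factor $1+\varepsilon$. For all $2\le m<n$ and $0<\varepsilon\le1/6$, the worst-case dimension is $\Theta(\varepsilon^{-2}\log(1+\varepsilon^2\sqrt{mn}))$. In particular, for $n^{-0.24}\le\varepsilon\le1/6$, two neighbors already require the full Johnson–Lindenstrauss dimension $\varepsilon^{-2}\log n$, with no condition on any other distance. This sharpens the lower bounds of Schechtman and Shraibman and answers their question about the dependence on $\varepsilon$.

**Keywords** Dimension reduction · Local embeddings · Nearest neighbors · Johnson–Lindenstrauss lemma

## 1 Introduction

Let $X$ be a set of $n$ points in a Euclidean space, with all distances different, and join each point to the $m$ points closest to it. We ask how far the dimension can be lowered if only the edges of this *$m$-nearest neighbors graph* have to keep their lengths. Call $y:X\to\mathbb R^k$ an *$(m,\varepsilon)$-map* if

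$$(1+\varepsilon)^{-1}\|x-x'\|\le\|y(x)-y(x')\|\le(1+\varepsilon)\|x-x'\| \tag{1}$$

for every edge $xx'$. Let $k(n,m,\varepsilon)$ be the least $k$ for which every such $X$ has an $(m,\varepsilon)$-map into $\mathbb R^k$. Our bounds are expressed through

$$F(t,\varepsilon)=\frac{\log(1+\varepsilon^2t)}{\varepsilon^2}.$$

When all distances are to be preserved, the answer is known. Johnson and Lindenstrauss [9] gave the upper bound $O(\varepsilon^{-2}\log n)$. Larsen and Nelson [10] showed that it is optimal unless $\varepsilon$ is very small, and Alon and Klartag [3] proved the lower bound $\Omega(F(n,\varepsilon))$. A recent preprint of Jain [7] gives the matching upper bound.

Abraham, Bartal and Neiman [1] asked whether $n$ can be replaced by $m$ when only nearest neighbors matter. The dimension can indeed be made independent of $n$ for ultrametrics, or at distortion $O(\log m)$ [2]; see [4] for other relaxations. For small distortion, Schechtman and Shraibman [14] gave two negative results.

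* Their Theorem 8 gives the bound $\Omega(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)})$ for $m=2$ and $n^{-1/3}\le\varepsilon\le1/14$. It assumes in addition that, in the image, no non-neighbor of a point comes closer to it than its second neighbor.
* Their Theorem 9 has no such assumption, but gives only $k(n,3,\varepsilon)=\Omega(\log n)$ for small $\varepsilon$.

They left open the dependence on $\varepsilon$ in the second setting [14, Sect. 4, Problem 1]. Jain and Tu [8] recently proved the bound $\Omega(\varepsilon^{-2}\log n)$ for a specially chosen graph of maximum degree 3, when $\varepsilon$ is small and polynomially larger than $n^{-1/4}$. Their graph is not a nearest neighbors graph: the edges that carry the information run between tiny, widely separated clusters.

Our main result, Theorem 10, solves that problem. For all $2\le m<n$ and $0<\varepsilon\le1/6$,

$$k(n,m,\varepsilon)=\Theta\big(F(\sqrt{mn},\varepsilon)\big).$$

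For $n^{-0.24}\le\varepsilon\le1/6$ this is $\Theta(\varepsilon^{-2}\log n)$, already when $m=2$. In this range we thus remove from [14, Theorem 8] both the extra assumption and the factor $\log(1/\varepsilon)$. For $\varepsilon\le(mn)^{-1/4}$ the dimension levels off at $\Theta(\sqrt{mn})$. The condition $m\ge2$ is necessary, since the 1-nearest neighbors graph is a forest and its edge lengths can be realized on a line.

The new part is the lower bound. The difficulty is that a nearest neighbors graph is dictated by the points: a point added in order to measure a distance may displace the neighbors used to measure another. We get around this by measuring with affine combinations of points of $X$, which do not themselves belong to $X$. Section 2 describes the inner products that we measure. Section 3 treats two neighbors, and Section 4 treats general $m$.

In Section 5 we put conditions on the other distances. If none of them may grow by more than a factor $1+\varepsilon$, the dimension is $\Theta(F(n,\varepsilon))$, again for $2\le m<n$ and $\varepsilon\le1/6$. Under the exact assumptions of [14, Theorem 8], it is linear in $n$ in the worst case.

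Logarithms are natural. Constants in the $O$, $\Omega$ and $\Theta$ notation are absolute. We use the elementary inequalities $F(t,\varepsilon)\le t$, $F(t,2\varepsilon)\ge F(t,\varepsilon)/4$, and $F(ct,\varepsilon)\ge cF(t,\varepsilon)$ for $0<c\le1$.

## 2 The Dimension of Some Patterns of Inner Products

The construction with two neighbors needs a hard instance of a special form. It must consist of two exactly orthonormal systems, and it must remain hard when its nonzero inner products are controlled from one side only.

**Theorem 1** *For every $K\ge2$ there is $c>0$ with the following property. If $t\ge1/c$ and $0<\varepsilon\le c$, there are $N\le t$ and two orthonormal systems $a_1,\dots,a_N$ and $b_1,\dots,b_N$, with $|\langle a_i,b_j\rangle|\le1/K$ for all $i,j$, such that whenever $u_i,v_j\in\mathbb R^k$ have norm at most $K$ and satisfy*

$$\begin{aligned}|\langle u_i,v_j\rangle|&\le K\varepsilon&&\text{if }\langle a_i,b_j\rangle=0,\\ |\langle u_i,v_j\rangle|&\ge|\langle a_i,b_j\rangle|-K\varepsilon&&\text{otherwise,}\end{aligned} \tag{2}$$

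*we have $k\ge cF(t,\varepsilon)$.*

We derive this from a version with integer parameters.

**Theorem 2** *For every $R\ge1$ there is $c_R>0$ with the following property. Let $\Delta,q\ge2$ be integers, $N=q\Delta$ and $\mu=1/(2\sqrt\Delta)$. There are orthonormal systems $a_1,\dots,a_N$ and $b_1,\dots,b_N$, with $\langle a_i,b_j\rangle\in\{0,\pm\mu\}$, such that whenever $u_i,v_j\in\mathbb R^k$ have norm at most $R$ and satisfy*

$$|\langle u_i,v_j\rangle|\le\mu/3\ \text{ if }\langle a_i,b_j\rangle=0,\qquad |\langle u_i,v_j\rangle|\ge2\mu/3\ \text{ otherwise,}$$

*we have $k\ge c_R\Delta\log q$.*

*Remark 3* These are variants of the lower bounds in [3, 10]. The method of counting instances is that of Larsen and Nelson, and the randomized rounding is taken from Alon and Klartag. To obtain orthonormal systems we add the following theorem of Marcus, Spielman and Srivastava.

**Lemma 4** ([11]) *The edges of any $\Delta$-regular graph, $\Delta\ge2$, can be given signs so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt{\Delta-1}$.*

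*Proof of Theorem 2* Put $L=\Delta\log q$. A *pattern* is an $N\times N$ matrix formed by a $\Delta\times\Delta$ array of $q\times q$ permutation matrices. Since $q!\ge q^{q/2}$, the number of patterns is

$$(q!)^{\Delta^2}\ge e^{NL/2}.$$

Say that a pattern $P$ is *realized* in $\mathbb R^k$ if there are $u_i,v_j\in\mathbb R^k$ of norm at most $R$ with $|\langle u_i,v_j\rangle|\le\mu/3$ when $P_{ij}=0$ and $|\langle u_i,v_j\rangle|\ge2\mu/3$ when $P_{ij}=1$.

Choose $0<c_R\le1$ so that $\tau\log(1800R^2/\sqrt\tau)\le1/8$ for $0<\tau\le c_R$, and let $k=\lfloor c_RL\rfloor$. We show that some pattern is not realized in $\mathbb R^k$. This is clear if $k=0$, so assume $k\ge1$.

Let $\rho=1/(120R\sqrt L)$. Given a realization of $P$, round every coordinate of every vector to one of the two adjacent multiples of $\rho$, independently and without bias. The rounded vectors $\hat u_i,\hat v_j$ have norm at most $R+\rho\sqrt k\le2R$. If $\xi$ is the rounding error of one vector and $w$ is fixed with $\|w\|\le2R$, Hoeffding's inequality gives

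$$\Pr\big[|\langle\xi,w\rangle|\ge\mu/12\big]\le2\exp\Big(-\frac{2(\mu/12)^2}{4R^2\rho^2}\Big)\le2q^{-12}.$$

Apply this to both terms of

$$\langle\hat u_i,\hat v_j\rangle-\langle u_i,v_j\rangle=\langle\hat u_i-u_i,v_j\rangle+\langle\hat u_i,\hat v_j-v_j\rangle,$$

conditioning on $\hat u_i$ for the second. It follows that the rule "$P_{ij}=1$ if and only if $|\langle\hat u_i,\hat v_j\rangle|>\mu/2$" fails at a given entry with probability at most $4q^{-12}\le\theta$, where $\theta=q^{-10}$. Some rounding therefore has at most $\theta N^2$ failures. So $P$ is determined by $2N$ points of $\rho\mathbb Z^k$ of norm at most $2R$, together with a set of at most $\theta N^2$ entries.

The cubes of side $\rho$ centered at such lattice points lie in a ball of radius $3R$, whose volume is at most $(15R/\sqrt k)^k$. Hence the number of these lattice points is at most

$$\big(1800R^2\sqrt{L/k}\big)^k\le e^{L/8}.$$

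The number of sets of entries is at most

$$(e/\theta)^{\theta N^2}=\exp\big(N\Delta q^{-9}(1+10\log q)\big)\le e^{NL/8}.$$

Thus at most $e^{3NL/8}$ patterns are realized in $\mathbb R^k$, and we may fix one that is not.

This pattern describes a $\Delta$-regular bipartite graph. By Lemma 4, its entries can be signed to give a matrix $S$ with operator norm at most $2\sqrt\Delta=1/\mu$. Then

$$\begin{pmatrix}I&\mu S\\ \mu S^{T}&I\end{pmatrix}$$

is positive semidefinite. Take $a_1,\dots,a_N,b_1,\dots,b_N$ with this Gram matrix. □

*Proof of Theorem 1* Apply Theorem 2 with

$$R=K,\qquad \Delta=\big\lfloor\min\{t/2,(6K\varepsilon)^{-2}\}\big\rfloor,\qquad q=\lfloor t/\Delta\rfloor.$$

If $c$ is small enough, then $\Delta\ge K^2$. We have $q\ge2$, $N\le t$ and $3K\varepsilon\le\mu\le1/K$, so (2) implies $k\ge c_K\Delta\log q$.

If the minimum is $t/2$, then $\Delta\log q\ge\frac t4\log2\ge F(t,\varepsilon)/6$. Otherwise $\Delta\ge\frac12(6K\varepsilon)^{-2}$ and $q^2\ge q+2\ge1+t/\Delta\ge1+\varepsilon^2t$, whence $\Delta\log q\ge F(t,\varepsilon)/(144K^2)$. □

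## 3 Preserving Only Two Nearest Neighbors

Our examples are easier to describe if equal distances are allowed. In any finite set $X$, call $x'\ne x$ an *$m$-neighbor* of $x$ if at most $m$ points of $X\setminus\{x\}$, counting $x'$, lie at distance at most $\|x-x'\|$ from $x$. An $(m,\varepsilon)$-map must satisfy (1) for all such pairs. When all distances are different, this agrees with the earlier definition.

**Lemma 5** *If $\varepsilon'>\varepsilon$, every Euclidean set of at most $n$ points has an $(m,\varepsilon')$-map into $\mathbb R^{k(n,m,\varepsilon)}$.*

*Proof* Add distant points until there are $n$, and perturb the set to make all distances different. A sufficiently small perturbation preserves strict inequalities between distances, so every $m$-neighbor remains one. It also changes distances by factors arbitrarily close to 1. Now use an $(m,\varepsilon)$-map of the perturbed set. □

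We first deal with constant $\varepsilon$. The example is a modification of the one in [14, Theorem 9], which used three neighbors.

**Proposition 6** *Suppose $\varepsilon>0$ and $(1+\varepsilon)^2<\sqrt2$. For each $h\ge2$ there is a set of $h(h+1)/2$ points for which every $(2,\varepsilon)$-map into $\mathbb R^k$ has $k\ge c_\varepsilon\log h$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

*Proof* Take orthonormal vectors $e_i$ and $e_{ij}$, for $1\le i\le h$ and $1\le i<j\le h$ respectively, and let $0<\beta<1$. The set consists of the $e_i$ and the points $z_{ij}=e_i+\beta e_j+\sqrt2e_{ij}$.

The squared distances from $z_{ij}$ to $e_i$ and $e_j$ are $2+\beta^2$ and $3+(1-\beta)^2$. All its other squared distances are at least 4. So $e_i$ and $e_j$ are its 2-neighbors, and a $(2,\varepsilon)$-map satisfies

$$5\ge\|y(e_i)-y(e_j)\|\ge\gamma:=(1+\varepsilon)^{-1}\sqrt{3+(1-\beta)^2}-(1+\varepsilon)\sqrt{2+\beta^2}.$$

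For small $\beta$ we have $\gamma>0$. Comparing volumes gives $h\le(1+10/\gamma)^k$. □

In this example the upper and lower bounds on $\|y(e_i)-y(e_j)\|$ stay far apart as $\varepsilon\to0$. For the main result of this section we need a configuration in which the triangle inequalities are tight.

**Theorem 7** *There is $c>0$ such that, for all $n\ge1/c$ and $0<\varepsilon\le c$, there is a set of at most $n$ points for which every $(2,\varepsilon)$-map into $\mathbb R^k$ has $k\ge cF(\sqrt n,\varepsilon)$.*

The proof rests on two lemmas. The first lets us measure with points outside the set.

**Lemma 8** *Let $Z$ be a finite set of diameter $D$, let $\varepsilon\le1$, and suppose that $y$ satisfies (1) for all pairs in $Z$. If $\sum_z\lambda_z=0$ and $w=\sum_z\lambda_zz\ne0$, then*

$$\bigg|\,\Big\|\sum_z\lambda_zy(z)\Big\|-\|w\|\,\bigg|\le\frac{2\varepsilon D^2(\sum_z|\lambda_z|)^2}{\|w\|}.$$

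*Proof* We have $\|w\|^2=-\frac12\sum_{z,z'}\lambda_z\lambda_{z'}\|z-z'\|^2$, and the same identity holds for the images. Each squared distance changes by at most $3\varepsilon D^2$. Divide the difference of the two squared norms by the sum of the norms. □

The second lemma provides a planar set, which we call a *bow*, whose ends cannot be pushed together. It is a stable form, for one particular convex arc, of the classical arm lemma of Cauchy and Schur. The point is to choose the arc so that two nearest neighbors supply all the necessary distances.

**Lemma 9** *There is a set $B\subset\mathbb R^2$ of 23 points, containing $(1,0)$ and $(-1,0)$, such that:*

1. *Every other point $(s,h)\in B$ has $|s|<1$ and $1/2<h<1$.*
2. *Every point of $B$ has two 2-neighbors, both at distance less than $1/\sqrt2$.*
3. *For $\varepsilon\le1$, every $(2,\varepsilon)$-map of $B$, into any dimension, satisfies*
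$$2-O(\varepsilon)\le\|y(1,0)-y(-1,0)\|\le6.$$

*Proof* We describe $B$ enlarged by the factor 545. Let

$$(s_0,\dots,s_{10})=(0,1,4,9,18,33,58,99,166,275,452),\qquad s_{-i}=-s_i.$$

These numbers satisfy

$$s_{i+1}-s_i=s_i-s_{i-2}+1\qquad(1\le i\le9). \tag{3}$$

For a small $\eta>0$, put

$$z_i=(s_i,\,273-\eta s_i^2)\quad(|i|\le10),\qquad z_{\pm11}=(\pm545,0).$$

First consider $\eta=0$. The 2-neighbors of $z_0$ are $z_{\pm1}$. For $1\le i\le11$, those of $z_i$ are $z_{i-1}$ and $z_{i-2}$, as follows.

* For $i\le9$, both are within $s_i-s_{i-2}\le176$ of $z_i$. The point $z_{i+1}$ is farther by (3), and $z_{\pm11}$ are at distance at least 273.
* For $i=10$, we have $\|z_{10}-z_8\|^2=286^2=81796$, while $\|z_{10}-z_{11}\|^2=93^2+273^2=83178$.
* For $i=11$, the two closest points are $z_{10}$ and $z_9$, and $\|z_{11}-z_9\|^2=270^2+273^2=147429<545^2/2$.

Negative indices are symmetric. Also, $273>545/2$, and the path $z_{-11},\dots,z_{11}$ has length less than $2(452+289)<3\cdot545$.

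All the comparisons needed are strict, so they persist for small $\eta>0$. This proves the first two assertions and the upper bound in the third. It also shows that (1) holds within every triple $z_{i-1},z_i,z_{i+1}$.

For $-11\le i\le10$, let $p_i$ be the point where the line through $z_i$ and $z_{i+1}$ meets the horizontal axis. Identify $p_i$ with its first coordinate. Then $p_{10}=545$, $p_{-1-i}=-p_i$, and

$$p_i=\frac{273/\eta+s_is_{i+1}}{s_i+s_{i+1}}\qquad(0\le i\le9).$$

Fix $\eta$, once and for all, so small that in addition $p_0>p_1>\dots>p_{10}$.

Write $p_i$ as an affine combination of $z_i$ and $z_{i+1}$, and let $\tilde p_i$ be the same combination of $y(z_i)$ and $y(z_{i+1})$. In particular, $\tilde p_{10}=y(z_{11})$ and $\tilde p_{-11}=y(z_{-11})$. Lemma 8, applied to $\{z_{i-1},z_i,z_{i+1}\}$, gives

$$\|\tilde p_i-\tilde p_{i-1}\|=|p_i-p_{i-1}|+O(\varepsilon)\qquad(|i|\le10).$$

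Therefore

$$\begin{aligned}\|y(z_{11})-y(z_{-11})\|&\ge\|\tilde p_0-\tilde p_{-1}\|-\sum_{1\le|i|\le10}\|\tilde p_i-\tilde p_{i-1}\|\\&\ge2p_0-2(p_0-545)-O(\varepsilon)=2\cdot545-O(\varepsilon).\qquad\square\end{aligned}$$

We now use bows to hold pairs of antipodal points apart, and points near midpoints to pull the ends of different bows together. They play the roles of struts and cables in a tensegrity framework; see Connelly [6].

*Proof of Theorem 7* Take $a_i,b_j$ from Theorem 1, with $t=\sqrt{n/50}$ and a large absolute constant $K$. The implied constants below do not depend on $K$.

Let $V=\{a_1,\dots,a_N,b_1,\dots,b_N\}$. Call a pair $(a,b)$, with $a\in\{\pm a_i\}$ and $b\in\{\pm b_j\}$, *linked* if $\langle a,b\rangle\ge0$. Choose orthonormal vectors $f_x$ for $x\in V$ and $f_{ab}$ for linked pairs, all orthogonal to $V$. The set $X$ consists of the bows

$$B_x=\{sx+hf_x:(s,h)\in B\}\qquad(x\in V)$$

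and the points

$$w_{ab}=\frac{a+b}2+\sqrt\varepsilon\,f_{ab}\qquad((a,b)\text{ linked}).$$

It has at most $46N+4N^2\le n$ points. Each $B_x$ is isometric to $B$ and has ends $\pm x$.

*The neighbors.* We claim that, for large $K$ and small $\varepsilon$, each point of $B_x$ has the same 2-neighbors in $X$ as in $B_x$, and that the 2-neighbors of $w_{ab}$ are $a$ and $b$.

The *model value* of a squared distance is the value obtained by treating $V$ as orthonormal and deleting the terms $\sqrt\varepsilon f_{ab}$. In each point of $X$, the absolute values of the coefficients of $V$ sum to at most 1. So the true value differs from the model value by $O(1/K+\varepsilon)$. By the first assertion of Lemma 9, the model values are as follows.

1. Between points of different bows, the value is $s^2+h^2+s'^2+h'^2>1/2$.
2. Between $w_{ab}$ and a point $sx+hf_x$ that is not an end of its bow, it is at least $\frac14+(|s|-\frac12)^2+h^2>1/2$.
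3. Between $w_{ab}$ and an end of a bow, it is $1/2$ if that end is $a$ or $b$, and at least $3/2$ otherwise.
4. Between $w_{ab}$ and $w_{a'b'}$ with $a\ne a'$ and $b\ne b'$, it is at least 1.

Since $B$ is a fixed finite set, the strict inequalities here and in Lemma 9 hold with a fixed margin. All model values from a point of $B_x$ to a point outside $B_x$ are at least $1/2$. With the second assertion of Lemma 9, this proves the claim for the bows.

For $w_{ab}$, items 2–4 exclude every competitor of $a$ and $b$ except the points $w_{ab'}$ and $w_{a'b}$. For these we use true distances. Since $\langle a,b\rangle\ge0$,

$$\|w_{ab}-a\|^2=\|w_{ab}-b\|^2=\tfrac14\|a-b\|^2+\varepsilon\le\tfrac12+\varepsilon.$$

Since the $b_j$ are orthonormal, for $b'\ne b$ we have

$$\|w_{ab}-w_{ab'}\|^2=\tfrac14\|b-b'\|^2+2\varepsilon\ge\tfrac12+2\varepsilon.$$

The same holds for $w_{a'b}$, and the claim follows.

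*The inner products.* Let $y$ be a $(2,\varepsilon)$-map of $X$ into $\mathbb R^k$. For a linked pair, the triangle inequality through $y(w_{ab})$ gives

$$\|y(a)-y(b)\|^2\le\|a-b\|^2+O(\varepsilon). \tag{4}$$

For $x\in\pm V$, put $d(x)=(y(x)-y(-x))/2$. Then $d(-x)=-d(x)$, and by Lemma 9,

$$1-O(\varepsilon)\le\|d(x)\|\le3.$$

If $(a,b)$ is linked, so is $(-a,-b)$. The vector $d(a)-d(b)$ is the average of $y(a)-y(b)$ and $y(-b)-y(-a)$. Hence (4) gives $\|d(a)-d(b)\|^2\le2-2\langle a,b\rangle+O(\varepsilon)$. Together with the lower bound on the norms, this yields

$$\langle d(a),d(b)\rangle\ge\langle a,b\rangle-O(\varepsilon)\qquad\text{for all linked }(a,b).$$

If $\langle a_i,b_j\rangle=0$, both $(a_i,b_j)$ and $(a_i,-b_j)$ are linked, so $|\langle d(a_i),d(b_j)\rangle|=O(\varepsilon)$. Otherwise one of them is linked, so $|\langle d(a_i),d(b_j)\rangle|\ge|\langle a_i,b_j\rangle|-O(\varepsilon)$.

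For large $K$, the vectors $u_i=d(a_i)$ and $v_j=d(b_j)$ therefore satisfy (2). Theorem 1 gives $k=\Omega(F(\sqrt n,\varepsilon))$. □

## 4 Preserving Any Number of Nearest Neighbors

We now determine the dependence on $m$.

**Theorem 10** *For all integers $2\le m<n$ and all $0<\varepsilon\le1/6$,*

$$k(n,m,\varepsilon)=\Theta\left(\frac{\log(1+\varepsilon^2\sqrt{mn})}{\varepsilon^2}\right).$$

In Section 3, each inner product was measured by points of its own. To gain the factor $\sqrt m$, we let a cluster of $O(m)$ points measure about $m^2$ inner products at once.

**Proposition 11** *There is $c>0$ such that, for all $n\ge1/c$, $4\le m<n$ and $0<\varepsilon\le c$, there is a set of at most $n$ points for which every $(m,\varepsilon)$-map into $\mathbb R^k$ has $k\ge cF(\sqrt{mn},\varepsilon)$.*

*Proof* Take $a_i,b_j$ from Theorem 1, with $t=\sqrt{mn}/10$ and a large absolute constant $K$. Again the implied constants in the construction do not depend on $K$.

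Put $\ell=\lfloor m/4\rfloor\ge m/7$ and $\delta=1/40$. Split each system into $r=\lceil N/\ell\rceil$ groups of at most $\ell$ vectors. Below, $I$ denotes a group of $a_i$'s and $J$ a group of $b_j$'s. Choose orthonormal vectors $g_I,g_J,f_{IJ}$ orthogonal to both systems. The set consists of the points

$$x_a=g_I+\delta a\quad(a\in I),\qquad x_b=g_J+\delta b\quad(b\in J),$$

and, for each pair $I,J$, the cluster

$$Z_{IJ}=\{o\}\cup\{z_v:v\in I\cup J\},\qquad o=g_I+g_J+2f_{IJ},\quad z_v=o+\delta(x_v-o).$$

The number of points is

$$2N+2Nr+r^2\le5Nr\le5t+35t^2/m\le n.$$

The cluster $Z_{IJ}$ lies within $3\delta$ of its center $o$. This center is at distance $\sqrt5$ from $g_I$ and $g_J$, at distance $\sqrt7$ from the other $g$'s, and at distance at least $\sqrt{10}$ from the other centers.

Thus, from any point of $Z_{IJ}$, the rest of $Z_{IJ}$ and the points $x_v$ with $v\in I\cup J$ are within $\sqrt5+4\delta$. Every remaining point is at distance at least $\sqrt7-4\delta>\sqrt5+4\delta$. There are at most $4\ell\le m$ points of the first kind, so all of them are $m$-neighbors of the given point.

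Let $y$ be an $(m,\varepsilon)$-map, and write $y_v=y(x_v)$. Fix $a\in I$ and $b\in J$. Since $x_v=o+\delta^{-1}(z_v-o)$, the points

$$p=\frac{x_a+x_b}2,\qquad p'=2x_a-x_b$$

are affine combinations of $o,z_a,z_b$ with bounded coefficients. Let $\tilde p,\tilde p'$ be the same combinations of the images of $o,z_a,z_b$.

Inequality (1) holds within each of the sets $\{o,z_a,z_b,x_a\}$ and $\{o,z_a,z_b,x_b\}$. The four distances from $p,p'$ to $x_a,x_b$ are at least $1/\sqrt2$. By Lemma 8, they differ by $O(\varepsilon)$ from the corresponding distances from $\tilde p,\tilde p'$ to $y_a,y_b$. Hence both outer expressions in

$$\|\tilde p'-y_b\|-\|\tilde p'-y_a\|\le\|y_a-y_b\|\le\|y_a-\tilde p\|+\|\tilde p-y_b\|$$

equal $\|x_a-x_b\|+O(\varepsilon)$. It follows that, for all $a$ and $b$,

$$\|y_a-y_b\|^2=2+2\delta^2-2\delta^2\langle a,b\rangle+O(\varepsilon).$$

In particular, after a translation all the $y_v$ have norm $O(1)$. Define vectors in $\mathbb R^{k+2}$ by

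$$u_a=\delta^{-2}\big(y_a,\,-\tfrac12\|y_a\|^2,\,1\big),\qquad v_b=\big(y_b,\,1,\,1+\delta^2-\tfrac12\|y_b\|^2\big).$$

They have norm $O(1)$, and

$$\langle u_a,v_b\rangle=\delta^{-2}\big(1+\delta^2-\tfrac12\|y_a-y_b\|^2\big)=\langle a,b\rangle+O(\varepsilon).$$

For large $K$, Theorem 1 gives $3k\ge k+2=\Omega(F(\sqrt{mn},\varepsilon))$. □

The upper bound uses only the number of edges. It follows from two known results on rank reduction.

**Lemma 12** *Let $v_1,\dots,v_E$ be unit vectors in $\mathbb R^d$.*

1. (Barvinok [5], Pataki [12]) *There is a linear map of rank at most $\sqrt{2E}$ that preserves their norms.*
2. (Jain [7, Theorem 1.2]) *If $d=2r$, there is a linear map $T:\mathbb R^{2r}\to\mathbb R^r$ such that, for all $i$ and an absolute constant $C$,*
$$\big|\|Tv_i\|^2-1\big|\le C\sqrt{\frac{\log(2+E/r^2)}{r}}.$$

**Corollary 13** *Let $t\ge1$ and $0<\varepsilon\le1/6$. For any family of at most $t^2$ vectors, there is a linear map into dimension $O(F(t,\varepsilon))$ that preserves their norms up to a factor $1+\varepsilon$.*

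*Proof* Write $F=F(t,\varepsilon)$. If $\varepsilon^2t\le1$, then $F\ge t/2$, and the first part of Lemma 12 suffices.

Otherwise we iterate the second part, as in [7]. Let $r_0=\lceil KF\rceil$ for a large constant $K$. Then $r_0\ge\varepsilon^{-2}$, so for $r\ge r_0$,

$$\log(2+t^2/r^2)\le\log(2+\varepsilon^4t^2)\le2\varepsilon^2F.$$

Place the vectors in a space whose dimension is $r_0$ times a power of 2. Halve the dimension repeatedly until it is $r_0$, applying the lemma to the normalized vectors at each step. The step ending in dimension $2^jr_0$ changes squared norms by a relative error of at most $C\varepsilon\sqrt{2/K}\,2^{-j/2}$. For large $K$ these errors sum to at most $\varepsilon/2$. Each squared norm is then multiplied by a number between $1-\varepsilon/2$ and $e^{\varepsilon/2}$. □

*Proof of Theorem 10* The graph has at most $mn$ edges. Applying Corollary 13 to the edge vectors gives the upper bound.

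For the lower bound we may assume that $n$ exceeds any given constant, since $k(n,m,\varepsilon)\ge1$ and $F(\sqrt{mn},\varepsilon)\le n$. Let $\varepsilon_0$ be a small absolute constant.

If $\varepsilon\le\varepsilon_0$, use Lemma 5 with $\varepsilon'=2\varepsilon$. Apply it to the set of Theorem 7 when $m\in\{2,3\}$, and to the set of Proposition 11 when $m\ge4$, both built with parameter $\varepsilon'$. Here we use that a 2-neighbor is also an $m$-neighbor.

If $\varepsilon_0<\varepsilon\le1/6$, then $F(\sqrt{mn},\varepsilon)\le F(n,\varepsilon)=O(\log n)$. Lemma 5 and Proposition 6, with $\varepsilon'=0.18$, give $k(n,m,\varepsilon)=\Omega(\log n)$. □

None of the lower bounds depends on [7]. The upper bound does not need it when $\varepsilon\le(mn)^{-1/4}$, nor when $\varepsilon\ge(mn)^{-0.24}$, where the Johnson–Lindenstrauss lemma suffices.

## 5 Conditions on the Other Distances

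In the definition of local distortion in [1], the upper bound on distances applies to all pairs. Accordingly, let $k^{\mathrm{Lip}}(n,m,\varepsilon)$ be defined like $k(n,m,\varepsilon)$, but with the right-hand inequality in (1) required for all $x,x'\in X$. In this setting, two neighbors are as hard as all pairs even when $\varepsilon$ is very small.

**Theorem 14** *For all integers $2\le m<n$ and all $0<\varepsilon\le1/6$,*

$$k^{\mathrm{Lip}}(n,m,\varepsilon)=\Theta\left(\frac{\log(1+\varepsilon^2n)}{\varepsilon^2}\right).$$

*Proof* The upper bound is Corollary 13 with $t=n$.

Lemma 5 holds for these maps with the same proof. As in the proof of Theorem 10, it therefore suffices to give an example for large $n$ and small $\varepsilon$. Repeat the construction of Theorem 7 with $t=n/46$, omitting the points $w_{ab}$. The set has $46N\le n$ points, and the 2-neighbors inside each bow are unchanged. The omitted points served only to prove (4), which now follows from the assumption on $y$. The rest of that proof gives $k=\Omega(F(n,\varepsilon))$. □

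Finally, we return to the assumptions of [14, Theorem 8]. Its condition on non-neighbors allows no error, and this alone can be used to force linear dimension.

**Proposition 15** *For each $n\ge2$ there are points $x_0,\dots,x_n\in\mathbb R^n$, with all distances different, having the following property. Let $x_{i^*}$ and $x_{i^{**}}$ be the closest and second closest points to $x_i$. If $x_i\mapsto y_i\in\mathbb R^k$ is a $(2,\varepsilon)$-map with $\varepsilon\le1$, and*

$$\|y_i-y_{i^{**}}\|\le\|y_i-y_j\|\qquad\text{for all }i\text{ and all }j\ne i,i^*,$$

*then $k\ge(n-1)/2$.*

*Proof* Take $x_0=0$ and $x_i=T^ie_i$, where $T\ge2$ is an integer. All distances are different, and for $i\ge2$ we have $i^*=0$ and $i^{**}=1$. The vectors $w_i=y_i-y_1$, $i\ge2$, satisfy $T^i/2\le\|w_i\|\le3T^i$.

For $2\le j<i$, the assumption reads $\|w_i\|\le\|w_i-w_j\|$. Hence

$$\frac{\langle w_i,w_j\rangle}{\|w_i\|\|w_j\|}\le\frac{\|w_j\|}{2\|w_i\|}\le\frac3T.$$

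Suppose that such maps exist for arbitrarily large $T$ with some $k<(n-1)/2$. By compactness, there are $n-1>2k$ unit vectors in $\mathbb R^k$ with pairwise nonpositive inner products. This contradicts Rankin's theorem [13] that there are at most $2k$ such vectors. □

*Remarks*

1. The example in Proposition 15 uses widely different scales. In the examples of Theorem 7, Proposition 11 and Theorem 14, the ratio of the largest distance to the smallest is bounded by an absolute constant.
2. Schechtman and Shraibman also asked about large distortion. Proposition 6 shows that, with two neighbors, logarithmic dimension remains necessary for every fixed distortion $(1+\varepsilon)^2<\sqrt2$. We have not determined whether $\sqrt2$ is the threshold.
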